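# An Abstraction-Refinement Framework that Competes with the Best Neural Network Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large neural network can often be verified through a small over-approximation, obtained by merging its neurons. Elboher, Gottschlich and Katz showed that this idea yields a sound and complete verification procedure. Their guarantee says nothing about cost: heuristics choose the neurons to merge, and a good abstraction may exist without being found. In this paper, we give a sound and complete procedure whose cost is governed by the *best* abstraction. Suppose that some sequence of merges leaves $k$ neurons in the first hidden layer and proves the property with a fixed relative margin. Our procedure, which is told neither the merges nor $k$, then proves the property in expected time $2^{O(k)}$ times a fixed polynomial in the size of the query. This holds for every width, depth and input dimension, and randomness affects only the running time. More generally, the running time is polynomial in the size of the smallest case analysis that interval propagation can close with such a margin. Under Gap-ETH, the dependence on $k$ is optimal.

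## 1 Introduction

Deep neural networks (DNNs) are entering systems in which errors are expensive, and this has created a demand for proofs of their correctness. Such proofs are hard to obtain. The verification problem is NP-complete [16], and the worst-case cost of complete solvers grows exponentially with the number of neurons.

Elboher, Gottschlich and Katz [8] attacked this obstacle with counterexample-guided abstraction refinement (CEGAR) [5]. They label each neuron by its effect on the output and merge neurons with equal labels, which can only raise the output. When the merged network has a spurious counterexample, a merge is undone. Their main result is that this procedure is sound and terminates. Later work reduced the labeling overhead, added abstraction operators and improved the heuristics [6, 9, 18].

In this line of work, termination holds because refinement eventually restores the entire network. To our knowledge, no published result bounds the cost of the procedure in terms of the smallest abstraction that would have sufficed. Searching for that abstraction directly is expensive, since a layer of $n$ neurons has up to $k^n$ partitions into $k$ blocks.

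In this work, we prove such a bound. Let $V$ be the sum, over the first hidden layer, of each neuron's range times its path weight to the output. Suppose the property is $N(x)\le c$, and some merged network $\bar N$, with $k$ neurons in its first hidden layer, satisfies $\bar N(x)\le c-\varepsilon V$ on the input region. We verify the property in expected time
$$2^{O(k\,\varepsilon^{-8}\log(2/\varepsilon))}\cdot\mathrm{poly}(L),$$
where $L$ is the bit length of the query. For fixed $\varepsilon$, the underlying loop performs $2^{O(k)}$ refinement steps, and each abstract query involves $O(k)$ neurons. Neither quantity depends on the size of the network.

The procedure does not reconstruct $\bar N$. It learns a list of bounds on the first hidden layer, each of which implies the property. Small queries on sampled neurons certify that every input nearly obeys one of these bounds. When such a query fails, we impose a few of its constraints and tighten the bounds of all the neurons. The key step is to show that this often uncovers a substantial new part of the unknown abstraction's proof.

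Our contributions are: (i) a sound abstraction based on sampled neurons, with a refinement operator that provably makes progress; (ii) a sound and complete procedure that competes with every merged network, and with every interval-based case analysis, that has a margin (Theorem 2); and (iii) lower bounds showing that the running time has the right form, and examples separating our procedure from merging.

Section 2 fixes notation, and Section 3 defines the abstraction and refinement operators. Section 4 combines them and proves the main theorem. Section 5 evaluates the guarantee, Section 6 covers related work, and Section 7 concludes.

## 2 Background

### 2.1 Neural Networks

We consider layered feedforward networks with rational weights $w(u,v)$ and biases $b(v)$, at least one hidden layer of ReLUs, and one linear output neuron. We write $a^+=\max(a,0)$.

A network is *labeled* if each hidden neuron $v$ has a sign $s_v=+1$ (`inc`) or $s_v=-1$ (`dec`), the output has sign $+1$, and $s_us_vw(u,v)\ge0$ for every edge leaving a hidden neuron. Every network has an equivalent labeled network that is at most four times as large [8, Lemma 1], and in fact at most twice as large [18, Lemma 4.2]. From now on, $N$ is the result of either transformation.

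The *signed value* $z_v$ of a neuron is $s_v$ times its value. Beyond the first hidden layer,
$$z_v=\varphi_v\Big(s_vb(v)+\sum_u|w(u,v)|\,z_u\Big),\tag{1}$$
where $\varphi_v$ is $\max(\cdot,0)$ for `inc` neurons, $\min(\cdot,0)$ for `dec` neurons, and the identity for the output.

Let $z(x)\in\mathbb R^n$ list the signed values of the $n$ neurons of the first hidden layer. Thus $z_j(x)=\varphi_j(a_j(x))$ for an affine function $a_j$. Equation (1) defines a function $F:\mathbb R^n\to\mathbb R$ with $N(x)=F(z(x))$.

Let $p_j$ be the sum, over all paths from neuron $j$ to the output, of the product of the absolute weights on the path. Each $\varphi_v$ is nondecreasing and 1-Lipschitz, so induction on the layers gives
$$F(y')\le F(y)+\sum_jp_j\,(y'_j-y_j)^+\qquad\text{for all }y,y'\in\mathbb R^n.\tag{2}$$

### 2.2 Neural Network Verification

A *query* $\langle N,P,c\rangle$ asks whether $N(x)>c$ for some $x\in P$. The answer is `SAT` if so, and `UNSAT` otherwise. Here $P$ is a nonempty bounded polytope, given by linear inequalities. We assume that $P$ lies in the nonnegative orthant. This can be arranged by a translation, and merging in the first hidden layer needs it in order to be sound.

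Let $l_j$ and $h_j$ be the minimum and maximum of $z_j$ on $P$. Each is found by one linear program (LP). The *scale* of the query is
$$V=\sum_jp_j(h_j-l_j).$$
With one hidden layer, $V$ is the width of the output interval given by interval arithmetic. If $V=0$, then $N$ is constant on $P$ by (2), so we assume $V>0$.

A *merge* [8, 18] replaces two hidden neurons of the same layer and sign by a single neuron. Their outgoing weights are added. Their incoming weights and biases are combined by $\max$ for `inc` neurons, and by $\min$ for `dec` neurons.

A *$k$-abstraction* is a network $\bar N$ obtained from $N$ by any sequence of merges, with at most $k$ neurons in its first hidden layer. Its other layers may have any size. For $0<\varepsilon\le1$, it *proves the query with margin $\varepsilon$* if $\bar N(x)\le c-\varepsilon V$ for all $x\in P$.

### 2.3 Expander Walks

Besides Hoeffding's inequality, our upper bound uses two published facts.

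**Fact 1** (Margulis, Gabber–Galil; see [14, Theorem 8.2]). For every $q$, there is an explicit 8-regular multigraph on $\mathbb Z_q^2$ whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<0.9$.

**Fact 2** (Healy [13, Theorem 1]). Let $v_1,\dots,v_m$ be a random walk, with uniform start, on a regular graph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Let $\chi_1,\dots,\chi_m$ be $[0,1]$-valued functions on the vertices, with means $\mu_1,\dots,\mu_m$. Then
$$\Pr\Big[\Big|\sum_i(\chi_i(v_i)-\mu_i)\Big|\ge\delta m\Big]\le2e^{-\delta^2(1-\lambda)m/4}.$$

## 3 Network Abstraction and Refinement

### 3.1 From Merged Networks to Covers

We first isolate the property of a small abstraction that our procedure exploits.

**Definition 1.** An *$(M,\varepsilon)$-cover* of a query is a set of at most $M$ vectors $u\in\mathbb R^n$, each satisfying $F(u)\le c-\varepsilon V$, such that every $x\in P$ has $z(x)\le u$ coordinatewise for one of them.

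By (2), a query with a cover is `UNSAT`. Case analysis is one source of covers. Suppose that $P$ is divided into $M$ parts of arbitrary shape, and that interval propagation proves $N\le c-\varepsilon V$ on each part. The upper bounds on $z$ in the parts then form an $(M,\varepsilon)$-cover. Merging is another source.

**Lemma 1.** *If a $k$-abstraction proves a query with margin $\varepsilon$, then the query has a $(\lceil2/\varepsilon\rceil^k,\varepsilon/2)$-cover.*

*Proof.* Let $\pi$ send each neuron of $N$ to the neuron of $\bar N$ that represents it, and let bars denote quantities of $\bar N$. For every non-input neuron $v$, and every neuron $\bar u$ in the layer preceding $\pi v$,
$$s_v\bar w(\bar u,\pi v)\ge s_v\sum_{u:\,\pi u=\bar u}w(u,v),\qquad s_v\bar b(\pi v)\ge s_vb(v).\tag{3}$$
Indeed, these are equalities before any merge. Merging $\pi v$ with another neuron can only increase the left-hand sides, and merging $\bar u$ with another neuron adds two of the inequalities.

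Fix $x\in P$ and let $y_j=\bar z_{\pi j}(x)$. Since $x\ge0$, (3) gives $z(x)\le y$. Now evaluate (1) starting from $y$. We claim that each neuron $v$ receives a signed value of at most $\bar z_{\pi v}(x)$. If this holds in the preceding layer, the argument of $\varphi_v$ is at most
$$s_vb(v)+\sum_us_vw(u,v)\cdot s_u\bar z_{\pi u}(x).$$
Each factor $s_u\bar z_{\pi u}(x)$ is the value of a ReLU, and so is nonnegative. By (3), the expression is at most the signed pre-activation of $\pi v$, and the claim follows. Hence $F(y)\le\bar N(x)\le c-\varepsilon V$.

It remains to round $y$. Put $\rho=\lceil2/\varepsilon\rceil$. For each block $B$ of first-layer neurons with a common image under $\pi$, let
$$G_B(\theta)=\sum_{j\in B}p_j\big(\min(\theta,h_j)-l_j\big)^+.$$
This function is continuous and nondecreasing, and ranges from $0$ to $V_B=\sum_{j\in B}p_j(h_j-l_j)$. Independently of $x$, choose levels $\theta_1\le\dots\le\theta_\rho=+\infty$ with $G_B(\theta_i)=iV_B/\rho$.

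The vector $y$ takes a common value $y_B$ on $B$, and $y_B\ge l_j$ for all $j\in B$. Let $\theta$ be the first level with $\theta\ge y_B$, and set $u_j=\min(\theta,h_j)$ for $j\in B$. Then $z_j(x)\le u_j$, and
$$\sum_{j\in B}p_j(u_j-y_j)^+\le G_B(\theta)-G_B(y_B)\le V_B/\rho .$$
By (2), $F(u)\le F(y)+V/\rho\le c-\varepsilon V/2$. As $x$ varies, at most $\rho^k$ vectors $u$ arise. ∎

### 3.2 Abstraction

Our operators depend on two integers $K\ge1$ and $r\ge9$, and are designed for queries with a $(2^K,9/r)$-cover. We set
$$\delta=1/r,\qquad t=2r^3K,\qquad m=40r^8K.$$

The first step replaces the first hidden layer by predicates of equal importance. Let $q$ be a power of two with $rn\le q^2\le4rn$, and let $\tau=V/q^2$. A *literal* of neuron $j$ is a predicate
$$z_j(x)\ge l_j+i\tau/p_j,\qquad i\in\mathbb Z,\quad 1\le i\le p_j(h_j-l_j)/\tau .$$
Its threshold $\theta$ lies in $(l_j,h_j]$. So $\theta>0$ for an `inc` neuron, and $\theta\le0$ for a `dec` neuron. In both cases, the literal is equivalent to the linear inequality $a_j(x)\ge\theta$.

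There are at most $q^2$ literals. We add dummy literals that are always false, to obtain a set $\Omega$ of size exactly $q^2$, and identify $\Omega$ with $\mathbb Z_q^2$. Let $\mu$ be the uniform distribution on $\Omega$, and let $S(x)$ be the set of literals that hold at $x$. A set of literals is *consistent* if it is contained in $S(x)$ for some $x\in P$. One LP decides consistency.

For $A\subseteq\Omega$, let $n_j(A)$ count the literals of neuron $j$ in $A$. Let $z^A_j=l_j+n_j(A)\tau/p_j$, with $z_j^A=l_j$ when $p_j=0$, and put $f(A)=F(z^A)$. Computing $f(A)$ takes one forward pass through the network.

**Lemma 2.**

1. *$f(A')\le f(A)+V\mu(A'\setminus A)$ for all $A,A'\subseteq\Omega$.*
2. *$N(x)\le f(S(x))+\delta V$ for all $x\in P$.*
3. *If the query has a $(2^K,9\delta)$-cover, then there is a family $\mathcal U$ of at most $2^K$ subsets of $\Omega$ such that every consistent set lies in a member of $\mathcal U$, and $f(U)\le c-9\delta V$ for all $U\in\mathcal U$.*

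*Proof.* All three parts use (2). For part 1, we have $\sum_jp_j(z^{A'}_j-z^A_j)^+\le\tau|A'\setminus A|$. For part 2, we have $p_j(z_j(x)-z_j^{S(x)})\le\tau$ for each $j$, and $n\tau\le\delta V$.

For part 3, discard the vectors of the cover that dominate no $z(x)$. Each remaining vector $u$ satisfies $u_j\ge l_j$ for all $j$. Let $U_u$ contain, for each $j$, the literals of neuron $j$ with threshold at most $u_j$. Then $z^{U_u}\le u$, so $f(U_u)\le F(u)$. Moreover, $z(x)\le u$ implies $S(x)\subseteq U_u$. ∎

Call a set $C\subseteq\Omega$ *safe* if $f(C)\le c-6\delta V$. Our abstraction is a list $\mathcal C$ of safe sets. To prove the property, it suffices to show that each $S(x)$ is nearly contained in a member of $\mathcal C$. We do this by looking at only $m$ literals at a time.

For $J\in\Omega^m$, let $\mu_J$ be the empirical distribution of its entries. The *abstract query* of $J$ is:
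$$\text{is there an }x\in P\text{ with }\mu_J(S(x)\setminus C)>4\delta\text{ for every }C\in\mathcal C\,?$$
If so, $J$ *fails* with *witness* $x$. Otherwise, $J$ *passes*. This query involves at most $m$ neurons. It is decided by $2^m$ LPs, which find the consistent subsets of the entries of $J$.

Given *shifts* $\sigma_1,\dots,\sigma_m\in\mathbb Z_q^2$, the *samples* are the sequences $(v_1+\sigma_1,\dots,v_m+\sigma_m)$, where $(v_1,\dots,v_m)$ ranges over the $q^28^{m-1}$ walks in the graph of Fact 1. Samples are counted with multiplicity. The next lemma plays the role of the over-approximation lemma of [8]. It holds for every choice of shifts, so soundness does not depend on chance.

**Lemma 3.** *Let $\mathcal C$ be a list of at most $e^{5r^5K}$ safe sets, and fix any shifts. If at least half of the samples pass, then the query is* `UNSAT`.

*Proof.* Suppose that $x\in P$ and $N(x)>c$. For each $C\in\mathcal C$, Lemma 2 gives
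$$c<f(C)+V\mu(S(x)\setminus C)+\delta V\le c-5\delta V+V\mu(S(x)\setminus C).$$
Hence $\mu(S(x)\setminus C)>5\delta$. Apply Fact 2, with $\chi_i(v)$ indicating that $v+\sigma_i\in S(x)\setminus C$. The fraction of samples $J$ with $\mu_J(S(x)\setminus C)\le4\delta$ is at most $2e^{-\delta^2m/40}=2e^{-r^6K}$.

A passing sample satisfies this inequality for some $C$. Since $r\ge9$, the fraction of passing samples is at most $2e^{5r^5K-r^6K}<1/2$. ∎

### 3.3 Refinement

When a sample fails, we need to extend $\mathcal C$. The witness $x$ alone is a poor guide, since it may satisfy many sampled literals and hardly any others. We use bound tightening to generalize from the sample to the whole layer.

The *link* of a set $R\subseteq\Omega$ is
$$\Gamma(R)=\{\omega\in\Omega: R\cup\{\omega\}\text{ is consistent}\}.$$
It is computed with $O(n)$ LPs, by maximizing each $a_j$ over the part of $P$ on which $R$ holds. Given a sample $J$, our refinement operator computes $\Gamma(R)$ for every set $R$ of at most $t$ entries of $J$. The number of ways to choose at most $t$ positions of $J$ is at most
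$$(em/t)^t=(20e\,r^5)^t\le r^{7t}\le e^{4r^4K},\tag{4}$$
where we used $20e\le r^2$ and $\ln r\le r/4$.

One of these links nearly contains the witness's literals, and is also nearly contained in a single member of the unknown family $\mathcal U$. This is the content of the following lemma.

**Lemma 4.** *Let $\mathcal U$ be a family of at most $2^K$ subsets of $\Omega$ such that every consistent set lies in one of them. Let $\nu$ be a distribution on $\Omega$, and let $S$ be consistent. Then there are $R\subseteq\operatorname{supp}\nu$ with $|R|\le t$, and $U\in\mathcal U$, such that*
$$\nu(S\setminus\Gamma(R))\le2\delta\qquad\text{and}\qquad\nu(\Gamma(R)\setminus U)\le2\delta^2 .$$

*Proof.* Draw $\xi_1,\xi_2,\dots$ independently from $\nu$, and let $X_i=S\cap\{\xi_1,\dots,\xi_i\}$. For a consistent set $E\subseteq\operatorname{supp}\nu$, let $\mathcal U(E)$ be the nonempty family of members of $\mathcal U$ that contain $E$. Define
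$$\Phi_i(E)=\Pr[E\cup X_i\text{ is consistent}]\cdot2^{-|E|}\cdot\Big(\frac{|\mathcal U|}{|\mathcal U(E)|}\Big)^{r^2},\qquad g_i=\max_E\Phi_i(E).$$
Each $\Phi_i(E)$ is nonincreasing in $i$. Since $\Phi_i(\emptyset)=1$, we have $1\le g_i\le2^{r^2K}$.

Some $i$ with $0\le i<r^3K$ satisfies $g_{i+1}\ge(1-\delta)g_i$. Otherwise we would have $g_{r^3K}\le e^{-r^2K}2^{r^2K}<1$. Fix such an $i$, and let $E$ attain $g_{i+1}$. From $\Phi_{i+1}(E)\ge1$ we get $|E|\le r^2K$. Moreover, every consistent $E'\subseteq\operatorname{supp}\nu$ satisfies
$$\Phi_i(E)\ge\Phi_{i+1}(E)\ge(1-\delta)\,\Phi_i(E').\tag{5}$$

Let $R$ be distributed as $E\cup X_i$ conditioned on being consistent, and let $U$ be an independent uniform member of $\mathcal U(E)$. Then $|R|\le r^2K+r^3K\le t$. We bound the expectations of the two quantities in the statement.

Given that $R=E\cup X_i$ is consistent, the set $E\cup X_{i+1}$ is inconsistent exactly when $\xi_{i+1}\in S\setminus\Gamma(R)$. Taking $E'=E$ in (5), we obtain
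$$\mathbb E\,\nu(S\setminus\Gamma(R))=1-\frac{\Phi_{i+1}(E)}{\Phi_i(E)}\le\delta .$$

Next, fix $\omega\in\operatorname{supp}\nu$, and let $\alpha=\Pr[\omega\in\Gamma(R)]$ and $\beta=\Pr[\omega\notin U]$. Suppose that $\alpha\beta>0$. Then $\omega\notin E$, the set $E'=E\cup\{\omega\}$ is consistent, and $|\mathcal U(E')|=(1-\beta)|\mathcal U(E)|$. By (5),
$$\frac{\alpha}{2(1-\beta)^{r^2}}=\frac{\Phi_i(E')}{\Phi_i(E)}\le\frac1{1-\delta}.$$
Since $\beta e^{-r^2\beta}\le1/(er^2)$ and $\delta\le1/9$, it follows that
$$\alpha\beta\le\frac{2\beta e^{-r^2\beta}}{1-\delta}\le\frac{2\delta^2}{e(1-\delta)}\le\delta^2 .$$
By independence, $\alpha\beta=\Pr[\omega\in\Gamma(R)\setminus U]$. Averaging over $\omega$ gives $\mathbb E\,\nu(\Gamma(R)\setminus U)\le\delta^2$.

Thus $\nu(S\setminus\Gamma(R))/\delta+\nu(\Gamma(R)\setminus U)/\delta^2$ has expectation at most 2. Any outcome at which it is at most 2 proves the lemma. ∎

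We will apply Lemma 4 with $\nu=\mu_J$. Because a link is determined by few entries of $J$, its behavior on $J$ carries over to all of $\Omega$.

**Lemma 5.** *Let $\mathcal D$ be a fixed family of at most $2^{K+1}$ subsets of $\Omega$, and let $J$ be uniform in $\Omega^m$. With probability at least $3/4$, every set $R$ of at most $t$ entries of $J$ and every $D\in\mathcal D$ satisfy*
$$|\mu_J(\Gamma(R)\setminus D)-\mu(\Gamma(R)\setminus D)|\le\delta^2.\tag{6}$$

*Proof.* Fix $D$ and at most $t$ positions, and condition on the entries at these positions. This fixes $R$ and $B=\Gamma(R)\setminus D$. The quantity $m(\mu_J(B)-\mu(B))$ is the sum of $\mathbf 1_B(\omega)-\mu(B)$ over the entries $\omega$ of $J$.

The fixed positions contribute at most $t\le\delta^2m/2$ in absolute value. The other entries are independent and uniform. By Hoeffding's inequality, their contribution exceeds $\delta^2m/2$ in absolute value with probability at most $2e^{-\delta^4m/2}=2e^{-20r^4K}$. By (4) and a union bound, the total failure probability is at most $2^{K+2}e^{-16r^4K}\le1/4$. ∎

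## 4 A CEGAR-Based Approach

### 4.1 The Refinement Loop

Algorithm 1 stores the links found so far in a collection $\mathcal A$. It cannot tell which links belong to the same member of $\mathcal U$, so it keeps every short union of links that is safe.

**Algorithm 1.** Sample-Based Verification$(N,P,c,K,r)$

1. Set $\mathcal A\leftarrow\emptyset$.
2. Repeat the following round $T=16r2^K$ times:
   - (a) Let $\mathcal C$ consist of the safe sets among the unions of at most $r$ members of $\mathcal A$, including the empty union.
   - (b) Draw independent uniform shifts. Draw one of the resulting samples, $J$, uniformly.
   - (c) Solve the abstract queries of all samples. If at least half pass, return `UNSAT`.
   - (d) If $J$ fails, take a witness $x$. If $N(x)>c$, return `SAT`. If instead $x$ is spurious, add $\Gamma(R)$ to $\mathcal A$ for every set $R$ of at most $t$ entries of $J$.
3. Return `UNKNOWN`.

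**Theorem 1.** *Algorithm 1 never returns a wrong answer. It performs at most $16r2^K$ refinement steps, and each abstract query involves at most $m=40r^8K$ neurons. It solves $2^{O(m)}n$ LPs and runs in time $2^{O(m)}\mathrm{poly}(L)$. If the query has a $(2^K,9/r)$-cover, it returns* `UNSAT` *with probability at least $1/2$.*

*Proof.* *Soundness.* By (4), we always have $|\mathcal A|+1\le Te^{4r^4K}+1\le e^{5r^4K}$. The number of unions in step (a) is therefore at most $(|\mathcal A|+1)^r\le e^{5r^5K}$. By Lemma 3, an answer of `UNSAT` is correct. An answer of `SAT` comes with a counterexample that has been checked on $N$.

*Cost.* A round solves $2^m$ LPs for each of at most $4rn\cdot8^{m-1}$ samples, and $O(n)$ LPs for each link. Each LP has the constraints of $P$ and at most $m$ others. The numbers of rounds, links and unions are all $2^{O(m)}$. The path weights and thresholds have bit length polynomial in $L$ and $r$.

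*Progress.* Suppose that a cover exists. Then the query is `UNSAT`, so every witness is spurious. Take $\mathcal U$ from Lemma 2. For the analysis only, we maintain for each $U\in\mathcal U$ a counter $e_U$ and a set $C_U$, which is a union of $e_U$ members of $\mathcal A$, such that
$$\mu(C_U)\ge e_U\delta,\qquad\mu(C_U\setminus U)\le3e_U\delta^2.\tag{7}$$
Initially, $e_U=0$ and $C_U=\emptyset$. The first inequality forces $e_U\le r$. The second then gives $\mu(C_U\setminus U)\le3\delta$, and Lemma 2 yields
$$f(C_U)\le f(U)+3\delta V\le c-6\delta V.$$
Hence every $C_U$ belongs to $\mathcal C$ in every round.

Condition on the history before a round, and let $\mathcal D$ consist of all the sets $U$ and $C_U$. Call the round *good* if it returns `UNSAT`, or if $J$ fails and satisfies the conclusion of Lemma 5 for $\mathcal D$.

For any shifts, either the round returns `UNSAT` or more than half of the samples fail. So with probability at least $1/2$, the round returns `UNSAT` or $J$ fails. The random shifts make $J$ uniform in $\Omega^m$, so Lemma 5 applies. The round is therefore good with probability at least $1/2-1/4=1/4$.

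Consider a good round that does not return, and let $x$ be its witness. Apply Lemma 4 with $\nu=\mu_J$ and $S=S(x)$, obtaining $R$ and $U$. The link $A=\Gamma(R)$ is added to $\mathcal A$. Since $C_U\in\mathcal C$ and $x$ is a witness,
$$\mu_J(A\setminus C_U)\ge\mu_J(S(x)\setminus C_U)-\mu_J(S(x)\setminus A)>4\delta-2\delta=2\delta.$$
Also, $\mu_J(A\setminus U)\le2\delta^2$. By (6),
$$\mu(A\setminus C_U)\ge2\delta-\delta^2\ge\delta,\qquad\mu(A\setminus U)\le3\delta^2 .$$
We replace $C_U$ by $C_U\cup A$ and increment $e_U$. This preserves (7).

The counters sum to at most $r2^K$, so a run has at most $r2^K+1\le T/8$ good rounds. Let $Z$ be the number of rounds executed. Each executed round is good with conditional probability at least $1/4$, and so $\mathbb EZ/4\le T/8$. The answer `UNKNOWN` requires $Z=T$, which by Markov's inequality has probability at most $1/2$. ∎

### 4.2 The Complete Procedure

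It remains to remove the parameters $K$ and $r$. This gives our main result. Its first part is the guarantee of [8], and the other two parts are the improvement.

**Theorem 2.** *There is a randomized procedure whose only input is a query $\langle N,P,c\rangle$, of bit length $L$, and which has the following properties.*

1. *For every query and every outcome of its random choices, it terminates with the correct answer.*
2. *If the query has an $(M,\varepsilon)$-cover, with $M\ge2$ and $0<\varepsilon\le1$, its expected running time is $M^{O(\varepsilon^{-8})}\,\mathrm{poly}(L)$.*
3. *If some $k$-abstraction proves the query with margin $\varepsilon$, its expected running time is $2^{O(k\varepsilon^{-8}\log(2/\varepsilon))}\,\mathrm{poly}(L)$.*

*The polynomial and the implied constants are absolute.*

*Proof.* We work in stages $i=1,2,\dots$. Stage $i$ runs Algorithm 1 independently $i$ times for each pair $K\ge1$, $r\ge9$ with $40r^8K\le i$. This takes time $2^{ai}\mathrm{poly}(L)$, for an absolute constant $a$. We interleave the stages, step by step, with any sound and terminating verifier, such as that of [8]. We return the first `SAT` or `UNSAT` answer obtained. Part 1 follows from Theorem 1.

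For part 2, let $K=\lceil\log_2M\rceil$, $r=\lceil9/\varepsilon\rceil$ and $m=40r^8K$. Stage $m+j$ is reached only after at least $1+\dots+j\ge j^2/2$ runs with these parameters have returned `UNKNOWN`. This has probability at most $2^{-j^2/2}$. The expected time is thus at most $\mathrm{poly}(L)$ times
$$\sum_{i\le m}2^{ai}+\sum_{j\ge1}2^{a(m+j)-j^2/2}=2^{O(m)}.$$

Part 3 follows from part 2 and Lemma 1. ∎

## 5 Theoretical Evaluation

### 5.1 Comparison with Merging

The procedure of [8], run with abstraction to saturation and its counterexample-guided splitting rule, has no bound like that of Theorem 1. Consider a network with $n/2$ neurons computing $(x_1-x_2)^+$ and $n/2$ computing $(x_2-x_1)^+$, all with output weight $2/n$. Let $P=[0,1]^2$ and $c=3/2$. Here $V=2$, and merging identical neurons gives a 2-abstraction with margin $1/4$.

Saturation puts all $n$ neurons in one block, and each refinement step detaches a single neuron. After fewer than $n/2$ steps, the large block still contains neurons of both kinds. It computes $(x_1+x_2)^+$ with output weight above 1, so $(1,1)$ is still a spurious counterexample. At least $n/2$ refinement steps are therefore needed, whereas Algorithm 1 uses a number independent of $n$.

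That example concerns one heuristic. The next applies to every way of choosing merges.

**Proposition 1.** *For infinitely many $n$, there is a query with $n$ hidden neurons that has an $(n^4,1/4)$-cover, but on which every $k$-abstraction with $k\le n^{1/4}/2$ has a spurious counterexample.*

On these queries, Algorithm 1 runs in polynomial time, and its abstract queries involve $O(\log n)$ neurons.

*Proof.* Let $d\ge256$, $n=2^d$, $P=[0,1]^d$, $c=1/4$, and
$$N(x)=\frac1n\sum_{w\in\{-1,1\}^d}\big(\langle w,x\rangle/d\big)^+ .$$
Then $V=1/2$, and the Cauchy–Schwarz inequality gives $N(x)\le\|x\|_2/d\le1/16$. Divide $P$ into $16^d=n^4$ cubes of side $1/16$. On each cube, every neuron varies by at most $1/16$. The vector $u$ of the neurons' maxima on the cube therefore satisfies $F(u)\le1/8=c-V/4$.

Now evaluate a $k$-abstraction at $x=(1,\dots,1)$. If a merged neuron has value at most $1/2$, then at most $3d/4$ coordinates carry a $+1$ in any of its members. It then has at most $n^{3/4}$ members. If $k\le n^{1/4}/2$, such merged neurons account for at most half of the original neurons. Hence $\bar N(x)>1/4$. ∎

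### 5.2 Lower Bounds

We use two standard hypotheses, both for bounded-error randomized algorithms. *ETH*, together with the sparsification lemma [15], states that satisfiability of 3-CNF formulas with $a$ clauses cannot be decided in time $2^{o(a)}$. *Gap-ETH* [7, 19] states that, for some $\gamma>0$, time $2^{o(a)}$ does not suffice even to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma a$ clauses.

**Theorem 3.**

1. *Under Gap-ETH, there is a constant $\varepsilon>0$ for which no sound procedure solves, in expected time $2^{o(k)}\mathrm{poly}(L)$, all queries that a $k$-abstraction proves with margin $\varepsilon$.*
2. *Under ETH, the exponent $O(\varepsilon^{-8})$ in part 2 of Theorem 2 cannot be replaced by $o\big(\varepsilon^{-1}/\log(1/\varepsilon)\big)$ as $\varepsilon\to0$.*

*Proof.* Take a 3-CNF formula with $a$ clauses, and let $P$ be the unit cube over its variables. For each occurrence of a variable $x_i$, create an `inc` neuron. It computes $(2x_i-1)^+$ if the occurrence is positive, and $(1-2x_i)^+$ otherwise. For each clause, create a `dec` neuron computing $(1-y)^+$, where $y$ is the sum of the clause's occurrence neurons. Let $N$ be minus the sum of the clause neurons. Then $V=n\le3a$.

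If the formula is satisfiable, $N$ attains the value $0$. For any $x\in P$, consider the assignment that makes variable $i$ true exactly when $x_i>1/2$. In every clause that this assignment violates, all occurrence neurons vanish at $x$. So $N(x)$ is at most minus the number of violated clauses.

For part 1, set $c=-\gamma a/2$. A satisfiable formula gives a `SAT` query. If every assignment violates at least $\gamma a$ clauses, then $N$ itself is a $3a$-abstraction with margin $\gamma/6$.

For part 2, set $c=-1/2$. Again, a satisfiable formula gives a `SAT` query. For each clause, let $u$ be $0$ on its occurrence neurons and $1$ elsewhere, so that $F(u)=-1$. If the formula is unsatisfiable, these vectors form an $(a,1/(6a))$-cover.

In either part, the supposed procedure returns `UNSAT` on the negative instances in expected time $2^{o(a)}$, and never returns `UNSAT` on the positive ones. Stopping it at three times its time bound contradicts the hypothesis. ∎

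Part 1 also shows that a constant margin does not by itself make verification easy. The speedup in Theorem 2 depends on the existence of a small abstraction or cover.

## 6 Related Work

The closest work is that of Elboher, Gottschlich and Katz [8], from which we take the labeling and the merge operator. Liu et al. [18] halved the labeling overhead and added an operator that freezes neurons. They also observed that the order of merges matters, which is why Lemma 1 allows any order. Other extensions tighten the output property [6] or reuse solver work across refinements [9]. These works establish soundness and evaluate efficiency experimentally.

Prabhakar and Rahimi Afzal [20] merge neurons into networks with interval weights, and raise the question of how to choose the partition. Ladner and Althoff [17] reduce networks during reachability analysis. Lemma 1 concerns merges only, and we make no claim of competing with frozen neurons or interval weights. Ferlez and Shoukry [10] give polynomial bounds for particular architectures in fixed input dimension. In Theorem 2, the input dimension enters only through $L$.

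Our proofs draw on ideas from several other areas. Describing states by literals is a form of predicate abstraction [12]. Lemma 4 belongs to the hypergraph container method [1, 21], in which a small fingerprint determines a set that contains a given independent set. It is closest in spirit to Theorem B of Campos and Samotij [4], which also works with the probability that a random set is independent. Our containers are plain links, so LPs can extend them from a sample to the whole layer. Containers have been used for exact algorithms by Zamir [22], and together with sampling by Blais and Seth [2]. Lemma 5 is a standard sample-compression argument [11]. The goal of running in time polynomial in the size of the smallest proof comes from the study of automatability [3].

## 7 Conclusion

Abstraction-refinement rests on the expectation that a property with a small abstract proof is cheap to verify. We have proved this for neuron merging, provided the abstract proof has a fixed relative margin. The resulting procedure is always correct, and its dependence on the size of the best abstraction is optimal under Gap-ETH.

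The result is theoretical. Our constants are far too large for direct use, we have not implemented the procedure, and the scale $V$ of a deep network can be much larger than its true output range. Three questions remain open: the right power of $1/\varepsilon$ in part 2 of Theorem 2, whether $V$ can be replaced by a smaller scale, and whether the refinement step can be made deterministic.
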